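# A Direct Convergence Proof for Sufficient Descent Conjugate Gradient Methods for Convex Constrained Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Liu, Huang, and Jiao for two families of conjugate gradient projection methods. One estimate shows both that the line search terminates and that each iteration with residual at least $\varepsilon$ lowers the squared distance to a solution by a fixed amount. The residuals therefore tend to zero. The proof uses no Lipschitz constant, rejected trial step, subsequence, or contradiction. It assumes continuity, the existence of a solution, the original bound on the conjugate gradient parameter, and the monotonicity inequality between that solution and the accepted trial points. The original proof also uses this last inequality, and an example shows that monotonicity on the constraint set alone cannot replace it.

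## 1. Introduction

Let $F:R^n\to R^n$ be continuous and let $\Omega\subset R^n$ be nonempty, closed, and convex. We study the problem

$$F(x)=0,\quad x\in\Omega. \tag{1}$$

The mapping $F$ is monotone on a set $D$ if

$$(F(x)-F(y))^T(x-y)\ge 0,\quad \forall x,y\in D. \tag{2}$$

Solodov and Svaiter [1] solved unconstrained monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Wang, Wang, and Xu [2] added convex constraints, and Xiao and Zhu [3] combined the technique with a variant of the Hager–Zhang direction [4]. Liu, Huang, and Jiao [5] then treated two whole families of sufficient descent directions $d_k$. Their main result [5, Theorem 9] assumes monotonicity, Lipschitz continuity, solvability, and a bound with constant $\gamma$ on the conjugate gradient parameter. It asserts that $\|d_k\|\le(1+2\gamma)\|F(x_k)\|$ and $\liminf_{k\to\infty}\|F(x_k)\|=0$.

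It is known that methods of this kind can converge without Lipschitz continuity; see, for example, Feng, Sun, and Wang [6]. General frameworks were developed by Gonçalves and Menezes [7] and by Ou and Li [8]. The shortest argument known to us under continuity alone appears, for closely related line searches, in Jin, Wang, and Deng [9, Theorem 4.1] and in Hamiss, Alshahrani, and Syed [10, Theorem 1]. It supposes that the residuals stay away from zero and deduces that the steplengths tend to zero. It then extracts convergent subsequences of iterates and directions, and reaches a contradiction by passing to the limit at the last rejected trial step. Termination of the line search must be proved separately.

We replace this chain, together with the termination proof, by one estimate that exhibits an acceptable trial step of fixed minimum length. We obtain $\|d_k\|\le(1+\gamma)\|F(x_k)\|$ and $\|F(x_k)\|\to0$, which imply both conclusions of [5, Theorem 9], and we do not use its Lipschitz assumption.

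One hypothesis needs care. In [5], condition (2) is stated for $D=\Omega$, but the derivation of inequality (37) there applies it to a solution and a trial point that may lie outside $\Omega$. We assume exactly that instance of (2), which is automatic when $F$ is monotone on $R^n$. With monotonicity on $\Omega$ alone the theorem is false (Example 9).

Section 2 presents the algorithm and the idea of the proof, and Section 3 contains the proof. Section 4 gives the example and a comparison with earlier arguments. Section 5 concludes.

## 2. Motivation and Algorithms

Write $F_k=F(x_k)$, and let $P_\Omega$ be the Euclidean projection onto $\Omega$. We use two textbook facts. A continuous mapping is uniformly continuous on a closed ball of $R^n$, and

$$\|P_\Omega(x)-y\|\le\|x-y\|,\quad \forall x\in R^n,\ y\in\Omega. \tag{3}$$

Both families in [5] start with $d_0=-F_0$. For $k\ge1$, the first is given by

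$$d_k=-F_k+\beta_kd_{k-1}, \tag{4}$$

$$\beta_k=\frac{F_k^Tb_k}{a_k}-\frac{\theta_k\|b_k\|^2}{a_k^2}F_k^Td_{k-1}, \tag{5}$$

where $a_k\neq0$, $b_k\in R^n$, and $\theta_k>1/2$. The second, based on a construction of Cheng and Liu [11], allows any scalar $\beta_k$:

$$d_k=-F_k+\beta_k\left(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\right). \tag{6}$$

**Algorithm 1** (see [5]).

*Step 0.* Fix $x_0\in\Omega$, $\rho>0$, and $\sigma,t\in(0,1)$. Start with $k=0$.

*Step 1.* Stop if $F_k=0$. Otherwise form $d_k$ from (4)–(5) or from (6), with $d_0=-F_0$.

*Step 2.* Call a trial step $\alpha\in\{\rho,\rho t,\rho t^2,\ldots\}$ *acceptable* if $z=x_k+\alpha d_k$ satisfies $F(z)\ne0$ and

$$-F(z)^Td_k\ge\sigma\alpha\|F(z)\|\|d_k\|^2. \tag{7}$$

Take the largest acceptable step as $\alpha_k$, and put $z_k=x_k+\alpha_kd_k$.

*Step 3.* Put

$$x_{k+1}=P_\Omega(x_k-h_ku_k),\qquad u_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad h_k=u_k^T(x_k-z_k). \tag{8}$$

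Increase $k$ by one and return to Step 1.

The requirement $F(z)\neq0$ is not written in [5], but (8) is undefined without it. It changes no iteration that is defined under the original rule. The positive stopping tolerance in [5] only truncates the sequence studied here.

The proof is suggested by the geometry of (7). After division by $\|F(z)\|\|d_k\|$, the test reads

$$\cos\angle\bigl(F(z),-d_k\bigr)\ge\sigma\|z-x_k\|.$$

At $z=x_k$ the right side is zero, while under our assumptions the left side is at least a positive constant. On a bounded region where $\|F\|\ge\varepsilon$, the direction of $F$ changes little over a small fixed distance $\delta$. Hence all trial points within distance $\delta$ pass the test, and it is enough to point to one of them that is not much closer than $\delta$.

The general devices are classical. Ortega and Rheinboldt [12, Chapter 14] bound steplengths in minimization through a modulus of continuity, and uniform progress near nonsolutions underlies Polak's algorithm models [13]. Counting iterations by their guaranteed progress is standard in complexity analysis. For Lipschitz monotone equations, complexity bounds under an angle condition and a different line search are given in [14]. Our contribution is the short application of these devices to (7).

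## 3. Convergence Analysis

Besides the continuity of $F$, we need two assumptions.

**Assumption 2.** Problem (1) has a solution $x^*$ such that every point $z_k$ produced in Step 2 satisfies

$$F(z_k)^T(z_k-x^*)\ge0. \tag{9}$$

Since $F(x^*)=0$, this is inequality (2) for the pair $z_k,x^*$. If $F$ is monotone on $R^n$, it holds for every solution.

**Assumption 3** ([5, Assumption 4]). There is $\gamma>0$ such that

$$|\beta_k|\|d_{k-1}\|\le\gamma\|F_k\|,\quad k\ge1. \tag{10}$$

The next two lemmas are known in substance, the first from [4, 5, 11] and the second from [1, 5]. We prove both in full.

**Lemma 4.** *Under Assumption 3, every direction formed in Step 1 satisfies*

$$-F_k^Td_k\ge\tfrac12\|F_k\|^2,\qquad \|d_k\|\le(1+\gamma)\|F_k\|. \tag{11}$$

*Proof.* Put $e=d_k+F_k$. It suffices to show that $\|e\|\le\gamma\|F_k\|$ and $F_k^Te\le\frac12\|F_k\|^2$. For $k=0$ we have $e=0$. For $k\geq1$, the vector $e$ equals $\beta_kd_{k-1}$ in case (4), and it is the component of $\beta_kd_{k-1}$ orthogonal to $F_k$ in case (6). Thus (10) gives the first bound, and $F_k^Te=0$ in case (6). In case (4), put $p=(F_k^Td_{k-1}/a_k)\,b_k$. By (5),

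$$F_k^Te=F_k^Tp-\theta_k\|p\|^2\le F_k^Tp-\tfrac12\|p\|^2\le\tfrac12\|F_k\|^2.\qquad\square$$

**Lemma 5.** *Under Assumption 2, every completed iteration satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\sigma^2(\alpha_k\|d_k\|)^4. \tag{12}$$

*Proof.* By (9) and (7),

$$u_k^T(x_k-x^*)\ge h_k=-\alpha_ku_k^Td_k\ge\sigma(\alpha_k\|d_k\|)^2.$$

Hence (3) gives

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2h_ku_k^T(x_k-x^*)+h_k^2\le\|x_k-x^*\|^2-h_k^2,$$

and (12) follows. $\square$

**Theorem 6.** *Let $F$ be continuous and let Assumptions 2 and 3 hold. Then Algorithm 1 is well defined and $\|d_k\|\le(1+\gamma)\|F_k\|$. Either the algorithm stops at a solution of (1), or*

$$\lim_{k\to\infty}\|F_k\|=0.$$

*Proof.* The bound on $\|d_k\|$ is part of (11). Put $R=\|x_0-x^*\|$ and $\kappa=1/(2+2\gamma)$. By (11) and the Cauchy–Schwarz inequality,

$$-F_k^Td_k\ge\kappa\|F_k\|\|d_k\|,\qquad\|d_k\|\ge\tfrac12\|F_k\|. \tag{13}$$

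Fix $\varepsilon>0$. Since $F$ is uniformly continuous on the closed ball of radius $R+1$ about $x^*$, there is a positive $\delta\le\min\{\kappa/2,\rho\varepsilon/2\}$ such that

$$\|F(z)-F(x)\|\le\frac{\kappa\varepsilon}{3}\quad\text{whenever }\|x-x^*\|\le R,\ \|z-x\|\le\delta. \tag{14}$$

Let $x_k$ be any iterate reached by the algorithm with $\|F_k\|\ge\varepsilon$. Lemma 5, applied to the earlier iterations, gives $\|x_k-x^*\|\le R$. The trial lengths $\rho t^j\|d_k\|$ start at $\rho\|d_k\|\ge\rho\varepsilon/2\ge\delta$ and shrink by the factor $t$. So some trial step $\alpha$ satisfies

$$t\delta\le\alpha\|d_k\|\le\delta.$$

For $z=x_k+\alpha d_k$, (14) gives $\|F(z)-F_k\|\le\frac{\kappa}{3}\|F_k\|$, and in particular $\|F(z)\|\le\frac43\|F_k\|$. Together with (13), these bounds yield

$$\frac{-F(z)^Td_k}{\|d_k\|}\ \ge\ \frac{2\kappa}{3}\|F_k\|\ \ge\ \frac{\kappa}{2}\|F(z)\|\ \ge\ \sigma\alpha\|d_k\|\|F(z)\|. \tag{15}$$

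The first inequality also shows that $F(z)\ne0$, so $\alpha$ is acceptable. Therefore $\alpha_k$ and $x_{k+1}$ exist, and $\alpha_k\|d_k\|\ge t\delta$.

By Lemma 5, the quantity $\|x_k-x^*\|^2$ starts at $R^2$, never increases, and drops by at least $\sigma^2(t\delta)^4$ at each such iteration. Hence

$$\#\{k:\|F_k\|\ge\varepsilon\}\le\frac{R^2}{\sigma^2(t\delta)^4}. \tag{16}$$

Since $\varepsilon$ was arbitrary, every iterate with $F_k\neq0$ has a successor, and $\|F_k\|\to0$ if the run is infinite. A finite run ends at a point $x_k\in\Omega$ with $F_k=0$. $\square$

This completes the proof of the main result. Convergence of the iterates follows by the usual argument of [1].

**Corollary 7.** *Let $F$ be continuous and monotone on $R^n$, let (1) be solvable, and let Assumption 3 hold. Then every infinite sequence $\{x_k\}$ generated by Algorithm 1 converges to a solution of (1).*

*Proof.* By Lemma 5 the sequence is bounded, so it has a cluster point $\bar x\in\Omega$. Theorem 6 gives $F(\bar x)=0$. Lemma 5 now applies with $x^*=\bar x$, so $\|x_k-\bar x\|$ is nonincreasing and therefore tends to zero. $\square$

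*Remark 8.* (i) The convergence argument uses the directions only through (13). It therefore covers any rule with $-F_k^Td_k\ge c\|F_k\|^2$ and $\|d_k\|\le C\|F_k\|$ for constants $0<c\le C$. One takes $\kappa=c/C$, uses $\|d_k\|\ge c\|F_k\|$, and replaces $\rho\varepsilon/2$ by $c\rho\varepsilon$.

(ii) Suppose, in the setting of Theorem 6, that $F$ is $L$-Lipschitz on the closed ball of radius $R+1$ about $x^*$. Then one may take $\delta=\min\{\kappa/2,\rho\varepsilon/2,\kappa\varepsilon/(3L)\}$, and (16) becomes an explicit $O(\varepsilon^{-4})$ bound as $\varepsilon\to0$. We do not claim that this order is sharp.

## 4. An Example and a Comparison

We first show that monotonicity on $\Omega$ cannot take the place of (9).

*Example 9.* Let $\Omega=\{(\xi,\eta):\eta=0\}$ in the plane, and let $F(\xi,\eta)=(0,\xi)^T$. This mapping is 1-Lipschitz, it satisfies (2) on $\Omega$ with equality, and the origin is the only solution of (1). Choose $x_0=(1,0)^T$ and $\rho=1$. In either family, use (5) with $a_k=1$, $\theta_k=2$, and $b_k=F_k-F_{k-1}$.

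Then $d_0=(0,-1)^T$. The first trial point is $z=(1,-1)^T$, where $F(z)=(0,1)^T$ and (7) reads $1\ge\sigma$. It is accepted, and (8) gives

$$x_1=P_\Omega\bigl((1,-1)^T\bigr)=x_0.$$

Thus $b_1=0$ and $\beta_1=0$, and the same iteration repeats forever. Assumption 3 holds, yet $\|F_k\|=1$ for all $k$. Inequality (9) fails because $F(z_k)^Tz_k=-1$.

Table 1 compares the proof of Theorem 6 with the earlier proofs described in Section 1. All of them use counterparts of Lemmas 4 and 5, so the table lists only what is needed in addition.

**Table 1:** Further ingredients of the convergence proofs.

| Ingredient | [5, Theorem 9] | [9, Theorem 4.1], [10, Theorem 1] | Theorem 6 |
|---|---|---|---|
| Termination of the line search as a separate fact | Yes | Yes | No |
| The limit $\alpha_k\lVert d_k\rVert\to0$ | Yes | Yes | No |
| Boundedness of the sequence $\{d_k\}$ | Yes | Yes | No |
| Inequality at the last rejected trial step | Yes | Yes | No |
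| Subsequences of iterates and directions | No | Yes | No |
| Argument by contradiction | Yes | Yes | No |
| Property of $F$ used to control the step | Lipschitz continuity | Continuity at a cluster point | Uniform continuity on a ball |

## 5. Conclusions

For continuous $F$ under Assumptions 2 and 3, the convergence of both families in [5] follows from two standard inequalities and the single estimate (15). That estimate makes the line search finite and bounds the number of iterations with residual at least $\varepsilon$. It gives the full limit $\|F_k\|\to0$ directly, without Lipschitz continuity. The monotonicity inequality is used only at the accepted trial points, and Example 9 shows that it cannot simply be omitted there.
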